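# Differential Privacy for Free, Provably: The Rescaling Noise of CKKS Implements the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogilvie asked whether the noise already present in approximate Homomorphic Encryption can provide Differential Privacy. She gave a heuristic answer for one quadratic algorithm, and identified message dependence of the noise as the main obstacle. We answer the question asymptotically, for arbitrary circuits and without noise heuristics.

We prove that CKKS with ordinary ternary keys, followed by rounding of the decrypted values, implements the Gaussian Mechanism with an additive loss of $o(1)$ in $\varepsilon$. No privacy noise is added. The guarantee holds against a server that sees every ciphertext and chooses its queries adaptively. We assume circular Ring-LWE with quasi-polynomially small advantage. Under subexponential hardness, one key in ring dimension $N$ protects $N^{\Omega(1)}$ published values.

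The main tool is a proof, from the same assumption, of a computational form of the heuristic that rounding errors are independent of the secret key. We also show that message dependence has vanishing cost in Ogilvie's ridge regression algorithm. With wider keys, rescaling noise protects any $o(N)$ values, and it can fail at $4N$.

**Keywords:** Differential Privacy · Homomorphic Encryption · Ring-LWE · Noise Analysis

## 1 Introduction

Approximate Homomorphic Encryption (HE) returns the result of a computation together with a small error. Differential Privacy (DP) is usually obtained by putting an error there deliberately. Ogilvie [20] asked whether the first kind of error can do the work of the second. Modelling the noise of the CKKS scheme [6] as Gaussian, she estimated a budget of $\varepsilon\approx2$ for ridge regression, and left open whether such estimates can become guarantees.

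We study the strong form of this question: *can the native noise of CKKS replace the Gaussian Mechanism, for every circuit, even against the server that performs the computation?*

There are three reasons for doubt. First, the rounding errors that produce the noise are deterministic functions of the ciphertexts. The server knows them, and may influence them. Second, the ciphertexts determine the secret key information-theoretically, so from the server's point of view the output has no entropy. Indeed, a complete decryption reveals the key [15]. Third, the noise depends on the messages, and even a very small message dependent error could encode a record.

Our starting point is the form of the noise. A rescale adds $\langle t,s\rangle$ to a plaintext coefficient, up to a small public term. Here $t$ is the vector of discarded fractional parts and $s$ is the secret key. Average case analyses treat $t$ as random and independent of $s$. We let $t$ be any efficiently computable function of the server's view, and take the randomness from $s$.

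We show that, if Ring-LWE is hard, then $s$ behaves in every low degree moment as though it were independent of that view. This determines the law of the noise down to a fine resolution. Rounding the output hides what happens below that resolution, including small message dependent errors, at a multiplicative cost close to one.

### 1.1 Contributions

- **Independence from Ring-LWE (Theorem 1).** For every efficiently chosen short vector $a$, the low moments and low frequency Fourier coefficients of $\langle a,s\rangle$, jointly with the server's view, are those of an independent key.
- **DP for free for arbitrary circuits (Theorem 3).** This is our main result. Evaluate any queries at sufficient precision, rescale to the output precision, decrypt, and round. Up to a factor $1+o(1)$ and a negligible additive term, efficient tests cannot tell the transcript from an interaction with a trusted curator running the Gaussian Mechanism.
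- **The capacity of a key (Theorem 4, Proposition 1).** With keys of polynomial width, polynomial hardness suffices and any $o(N)$ values can be released. For $4N$ values there is an attack.
- **Message dependent noise (Theorems 2 and 5).** We prove a general form of the Gaussian model, in which the covariance may depend on the database. We apply it to the algorithm of [20], with one scale throughout and no extra final rescale. For large databases, its privacy budget is the "variance only" budget up to $o(1)$.

The scope of these results is as follows. The key holder is trusted, and publishes one rounded coefficient of each output. The server must compute its queries accurately, but may otherwise use any efficient method.

We also require a public check that the rounding vectors are not degenerate. When it passes, evaluation is unchanged. When it fails, adding an ordinary encryption of zero repairs it, and the coins of that encryption may be public.

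Finally, the results are asymptotic. We have not optimised the exponents, and claim no numerical budget at current parameter sizes.

### 1.2 Related Work

**Homomorphic Encryption.** Average case noise analyses [7,19] use independence assumptions and Central Limit approximations. Guo et al. [12] show that relying on such estimates can permit key recovery. Our bounds are in terms of the rounding vectors that actually occur. Bernard et al. [2] test these vectors and rerandomise with encryptions of zero, in order to reduce decryption failures. Our check adapts their idea to obtain a lower bound on the noise.

**Hints on Lattice Secrets.** Learning with Errors remains hard given various forms of leakage [4,5,13]. Lai, Swarnakar and Woo [14] allow noisy linear hints chosen after seeing the public matrix. The closest work is Ogilvie's [21], which treats rescaling noise as a linear hint on the key and thereby reduces the noise that must be added at decryption. We use the same viewpoint. Our hints, however, may depend on the entire view, and they carry no added noise.

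**DP and HE.** Li et al. [16] secure CKKS by adding DP noise at decryption. Encrypted DP training, as in [26], also supplies its noise separately. For sums, the errors of a lattice encryption can themselves provide DP [22,23]. We know of no earlier proof that native noise suffices for general circuits.

**Techniques.** Lemma 6 is the squaring argument from cryptography with weak keys [1,10]. Passing from moments to threshold functions by smoothing follows work on bounded independence [8,9]. Rounding to control small numerical errors in a DP mechanism goes back to Mironov [17].

### 1.3 Paper Outline

Section 2 fixes the scheme, the assumption and the model. Section 3 contains the general privacy analysis, and Section 4 treats ridge regression. Sections 5 and 6 give conclusions and open problems. The appendices contain the remaining proofs.

## 2 Background

### 2.1 Basic Notation

The ring dimension $N$ is the security parameter, and all statements are for sufficiently large $N$. We write $\log$ for the base 2 logarithm, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathsf{negl}$ for $N^{-\omega(1)}$. The multiple of $w$ nearest to $x$ is $\lfloor x\rceil_w$, with ties rounded up.

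*Efficient* means computable by circuits of polynomial size, so databases and constants may be hard-wired. Quantities on which an algorithm branches are represented exactly. Other real functions are computed to within $2^{-N}$, which affects none of our bounds. Whenever a proof uses many efficient functions, one polynomial bounds all their sizes.

A *cube* is a product of half-open intervals of equal length. For a cube $C$, we obtain $C^{+\kappa}$ and $C^{-\kappa}$ by moving each face outwards or inwards by $\kappa$.

We use Zaitsev's coupling [25], in the form stated in [3, Eq. (1.1)].

**Lemma 1.** *Let $Y_1,\dots,Y_N\in\mathbb R^k$ be independent and centred, with $\|Y_i\|\le B$. For each $\gamma>0$, the sum $\sum_iY_i$ can be coupled with a centred Gaussian $Y$ of the same covariance so that*
$$\Pr\Big[\big\|\textstyle\sum_iY_i-Y\big\|>\gamma\Big]\le c_1k^2\exp\big(-c_2\gamma/(k^2B)\big),$$
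*where $c_1,c_2>0$ are universal constants.*

**Lemma 2.** *Let $Y\sim\mathcal N(0,\Sigma)$ in $\mathbb R^k$ with $\Sigma\succeq I/2$. Let $C$ be a cube of side $w$, let $0\le\kappa\le w/4$, and suppose $C^{+\kappa}\subseteq[-r,r]^k$. With $\eta=4k\kappa/w+2kr\kappa$,*
$$\Pr[Y\in C^{+\kappa}]\le e^{\eta}\Pr[Y\in C],\qquad \Pr[Y\in C^{-\kappa}]\ge e^{-\eta}\Pr[Y\in C].$$

*Proof.* Dilation about the centre maps $C$ onto $C^{\pm\kappa}$. Its Jacobian $(1\pm2\kappa/w)^k$ lies between $e^{-4k\kappa/w}$ and $e^{4k\kappa/w}$, and it moves each point by at most $\kappa\sqrt k$. On $[-r,r]^k$, the gradient of the log density has norm at most $2r\sqrt k$. Changing variables gives both bounds. ∎

### 2.2 CKKS

We use textbook CKKS over $\mathbb Z[X]/(X^N+1)$, recalled in Appendix A.1. The key $s$ is uniform in $\{-1,0,1\}^N$, so its coefficients have variance $2/3$.

The *phase* of a ciphertext $(c_0,c_1)$ modulo $q$ is $[c_0+c_1s]_q$. At scale $\Delta$, a real number $x$ is encoded as the constant polynomial $\lfloor\Delta x\rceil$. A ciphertext *decodes* to the constant coefficient of its phase, divided by its scale. As usual, moduli are taken large enough that phases do not wrap around.

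**Rescaling.** For $p\mid q$, rescaling by $p$ replaces $c_i$ by $\lfloor c_i/p\rceil=c_i/p+\tau_i$, and divides both modulus and scale by $p$. It changes the phase $\mu$ to
$$\mu/p+\tau_0+\tau_1s.\tag{1}$$
The constant coefficient of $\tau_1s$ is $\langle t,s\rangle$, where $t\in[-\frac12,\frac12]^N$ is a signed permutation of the coefficients of $\tau_1$. We call $t$ the *rounding vector*. Anyone holding the input ciphertext can compute it.

**Assumption 1 (Circular Ring-LWE).** *Generate the public and evaluation keys twice, independently, for the same secret $s$. No efficient test distinguishes the result from uniform ring elements with advantage greater than $2^{-\lambda}$, where $\lambda=\lambda(N)\le N$.*

This is the usual circular assumption for CKKS, with two samples of each key. We fix an integer $L$ satisfying
$$\log^2N\le L\le\lambda^{1/25}.\tag{2}$$
Thus a polylogarithmic $\lambda$ suffices. If $\lambda=N^{\Omega(1)}$, we may take $L=N^{\Omega(1)}$.

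The *view* $V$ for a database $\mathcal D$ consists of the public and evaluation keys, polynomially many fresh ciphertexts encrypting $\mathcal D$, and any coins of the server. The *ideal view* $U$ has uniform ring elements in place of the keys and ciphertexts. It is independent of $\mathcal D$ and $s$.

**Lemma 3.** *Let $V,V'$ be views generated independently given $s$, and let $U,U'$ be independent ideal views. Efficient tests distinguish $(V,V')$ from $(U,U')$ with advantage at most $\mathrm{poly}(N)2^{-\lambda}$.*

*Proof.* First replace all keys by uniform elements. A uniform public key together with one encryption of zero forms two Ring-LWE samples with a fresh ternary secret. These are distributed as two public keys for a common secret. We can therefore replace the ciphertexts by uniform elements one at a time. ∎

**Definition 1 (Checked Rescale).** *Let $t_1,\dots,t_{j-1}$ be the rounding vectors of the earlier checked rescales. Accept the next rounding vector $t_j$ if*
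$$\big|\tfrac{12}N\langle t_i,t_j\rangle-\mathbf 1\{i=j\}\big|\le N^{-1/3}\quad\text{for all }i\le j.\tag{3}$$
*If the check fails, add a fresh encryption of zero to the input and try again. If it fails a second time, stop.*

**Lemma 4.** *If $p\ge\sqrt N$, a checked rescale stops with negligible probability.*

The proof is in Appendix A.2. This lemma guarantees that an answer is produced. The privacy proofs use only (3).

### 2.3 Differential Privacy

Databases are *adjacent* if they differ in one row. The sensitivity $\delta_f$ is the maximum of $\|f(\mathcal D)-f(\mathcal D')\|$ over adjacent pairs. Since the adversary sees ciphertexts, we use computational DP [18].

**Definition 2.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-computationally differentially private (CDP) if, for all sequences of adjacent databases and all efficient $A$ with values in $[0,1]$,*
$$\mathbb E A(\mathcal M(\mathcal D))\le e^\varepsilon\,\mathbb EA(\mathcal M(\mathcal D'))+\delta+\mathsf{negl}.$$

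Ordinary DP allows all $A$ and omits the last term. We always take $\varepsilon=O(1)$. The Gaussian Mechanism releases $f(\mathcal D)+\mathcal N(0,\rho^2I)$. For $\varepsilon<1$, it is $(\varepsilon,\delta)$-DP if $\rho>\sqrt{2\ln(1.25/\delta)}\,\delta_f/\varepsilon$ [11].

Write $X\approx_\eta Y$ if $\mathbb EA(X)\le e^\eta\,\mathbb EA(Y)+\mathsf{negl}$ for every efficient $A$ with values in $[0,1]$, and the same holds with $X$ and $Y$ exchanged. Chaining three inequalities gives the following.

**Lemma 5.** *Suppose that for each adjacent pair we have $\mathcal M(\mathcal D)\approx_\eta Y$ and $\mathcal M(\mathcal D')\approx_\eta Y'$, where $\mathbb EA(Y)\le e^\varepsilon\mathbb EA(Y')+\delta$ for all tests $A$. Then $\mathcal M$ is $(\varepsilon+2\eta,e^\eta\delta)$-CDP.*

### 2.4 Release Protocols

A *release protocol* has at most $m$ rounds. In round $j$, the server applies an efficient function to $V$ and the values $z_1,\dots,z_{j-1}$ published so far. It either stops, or outputs a ciphertext and a query $f_j$. A query is a circuit mapping databases to rational numbers.

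The key holder decodes the ciphertext to $y_j$ and publishes $z_j=\lfloor y_j\rceil_w$. The *transcript* is $(V,z)$. It includes the server's coins, and the key holder uses no coins after key generation.

### 2.5 Notation Key

| | Symbol | Meaning |
|---|---|---|
| HE | $N,\ \Delta,\ p$ | ring dimension, scale, rescaling factor |
| | $s,\ t$ | secret key, rounding vector |
| | $V,\ U$ | real and ideal views |
| | $\lambda,\ L$ | security exponent, slack parameter in (2) |
| DP | $\varepsilon,\ \delta,\ \delta_f$ | privacy parameters, sensitivity |
| | $\rho,\ w$ | noise standard deviation, output grid width |
| Database | $n,\ d,\ m$ | rows, columns, published values |

**Table 1.** Symbols used throughout.

## 3 Differential Privacy Analysis

Assumption 1 and (2) are in force unless we say otherwise.

### 3.1 Independence of the Key

The pairs $(V,s)$ and $(U,s)$ are easily distinguished by decrypting. We first show that tests which treat the two components separately cannot distinguish them.

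**Lemma 6.** *For every efficient $g$ with $|g|\le1$, and every function $\phi$ with $|\phi|\le1$,*
$$\big|\mathbb E[g(V)\phi(s)]-\mathbb E[g(U)]\,\mathbb E[\phi(s)]\big|\le2^{-\lambda/3}.$$

*Proof.* Put $\bar g=g-\mathbb Eg(U)$. By Cauchy–Schwarz, the square of the left side is at most
$$\mathbb E_s\big(\mathbb E[\bar g(V)\mid s]\big)^2=\mathbb E[\bar g(V)\bar g(V')].$$
The product is an efficient test bounded by 4, and its mean on $(U,U')$ is zero. Lemma 3 bounds the display by $\mathrm{poly}(N)2^{-\lambda}\le2^{-2\lambda/3}$. ∎

Set $h=\lfloor\lambda/(24\log N)\rfloor$. By (2), $h\ge L^{24}$.

**Theorem 1.** *Let $g$, $a$ and $b$ be efficient functions of the view, with values in $[-1,1]$, $\mathbb R^N$ and $\mathbb R$ respectively. Suppose $\|a\|^2\le h/3$ always. Then for $0\le k\le2h$,*
$$\big|\mathbb E[g(V)\langle a(V),s\rangle^k]-\mathbb E[g(U)\langle a(U),s\rangle^k]\big|\le2^{-h},\tag{4}$$
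*and moreover*
$$\big|\mathbb E[g(V)\cos(\langle a(V),s\rangle+b(V))]-\mathbb E[g(U)\cos(\langle a(U),s\rangle+b(U))]\big|\le5\cdot2^{-h}.\tag{5}$$

*Proof.* Expand $g\langle a,s\rangle^k$ into $N^k$ terms of the form $(g\,a_{i_1}\cdots a_{i_k})(s_{i_1}\cdots s_{i_k})$. The first factor is efficient and bounded by $N^k$, and the second is bounded by 1. By Lemma 6, the difference in (4) is at most
$$N^{4h}2^{-\lambda/3}\le2^{-\lambda/6}\le2^{-h}.$$

The odd moments of a ternary variable vanish, and its even moments are at most those of $\mathcal N(0,1)$. Hence for fixed $a$,
$$\mathbb E\langle a,s\rangle^{2k}\le(2k-1)!!\,\|a\|^{2k}.\tag{6}$$

Taylor's theorem gives
$$\Big|\cos(x+b)-\sum_{k<2h}\cos^{(k)}(b)\frac{x^k}{k!}\Big|\le\frac{x^{2h}}{(2h)!}.$$
Substitute $x=\langle a,s\rangle$. In the ideal view, (6) bounds the mean of the remainder by $(h/6)^h/h!\le2^{-h}$. In the real view, (4) increases this by at most $2^{-h}/(2h)!$. Apply (4) to each other term, with $g\cos^{(k)}(b)$ in place of $g$. The total error is at most $(e+2)2^{-h}$. ∎

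Combining (4) and (6) gives a bound that holds even for maliciously chosen rounding vectors.

**Corollary 1.** *If $a$ is efficient and $\|a\|\le1$, then $\mathbb E\langle a(V),s\rangle^{2k}\le(2k)^k$ for $1\le k\le h$.*

*Remark 1.* Some bound on $\|a\|$ is necessary in (5). Let $Q$ be the modulus of the public key, and multiply the constant coefficient of $\mathsf{pk}_0+\mathsf{pk}_1s$ by $2\pi/Q$. This has the form $\langle a,s\rangle+b$ with $\|a\|^2\le\pi^2N$. Its cosine has mean near 1 in the real view and mean 0 in the ideal view.

### 3.2 From Moments to Rounded Outputs

We next prove a Gaussian model for any protocol whose error is approximately linear in the key.

**Definition 3.** *A matrix $J$ with $N$ columns is $\rho$-regular if its entries are at most $L\rho/\sqrt N$ in absolute value and*
$$\tfrac12\rho^2I\preceq\tfrac23JJ^{\mathsf T}\preceq L\rho^2I.$$
*A noise model for a release protocol is a sequence of efficient functions $a_j=a_j(V,z_1,\dots,z_{j-1})\in\mathbb Q^N$.*

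- *The model is $\rho$-regular if, for every string in the format of a view and every list of published values, the rows $a_1,\dots,a_k$ form a $\rho$-regular matrix whenever the server has not stopped in the first $k$ rounds.*
- *The model explains $\mathcal D$ if, except with negligible probability, every round of the real protocol on $\mathcal D$ satisfies*
$$|y_j-f_j(\mathcal D)-\langle a_j,s\rangle|\le\rho/L^4.\tag{7}$$

The model may have $\mathcal D$ hard-wired, so its covariance can be message dependent. The residual in (7) may depend arbitrarily on the data and on all secrets.

The *ideal transcript* $(U,z)$ is obtained by running the server on $U$ and publishing
$$z_j=\lfloor f_j(\mathcal D)+\langle a_j,G\rangle\rceil_w,$$
where $G\sim\mathcal N(0,\frac23I_N)$ is drawn once, independently of $U$.

**Theorem 2.** *Let $m\le L$ and $\rho/L\le w\le\rho$. If a $\rho$-regular noise model explains $\mathcal D$, then*
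$$\text{real transcript}\ \approx_{O(1/L)}\ \text{ideal transcript}.$$
*If the matrices in Definition 3 also satisfy $\|\frac23JJ^{\mathsf T}-\rho^2I\|\le\rho^2L^{-7}$, the same holds with the terms $\langle a_j,G\rangle$ replaced by independent $\mathcal N(0,\rho^2)$ variables.*

For the rest of this subsection, normalise $\rho=1$ and put $\gamma=L^{-4}$. We begin with the probability of a single output.

**Lemma 7.** *Let $1\le k\le L$. Let $g\in[0,1]$, $J\in\mathbb R^{k\times N}$ and a cube $C$ of side $w$ be efficient functions of the view. Wherever $g\neq0$, suppose that $J$ is 1-regular and $C\subseteq[-L^2-1,L^2+1]^k$. Put $\Phi=\mathbb E_U[g\,\mathbf 1\{JG\in C\}]$. Then*
$$\mathbb E_V[g\,\mathbf 1\{Js\in C^{+\gamma}\}]\le e^{17/L}\Phi+e^{-L^2},$$
$$\mathbb E_V[g\,\mathbf 1\{Js\in C^{-\gamma}\}]\ge e^{-17/L}\Phi-e^{-L^2}.$$

Here the subscript indicates the view on which $g,J,C$ are evaluated. Expectations also include $s$ or $G$.

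*Proof.* Set $J=0$ wherever $g=0$.

*Smoothing.* Let $\nu=L^{-5}/2$ and $Z\sim\mathcal N(0,\nu^2I_k)$. This variable is used only in the analysis. For a cube $B$, define $F_B(x)=\Pr[x+Z\in B]$. Since $\Pr[\|Z\|_\infty\ge\gamma]\le\beta:=2Le^{-2L^2}$,
$$\mathbf 1\{x\in B^{-\gamma}\}-\beta\le F_B(x)\le\mathbf 1\{x\in B^{+\gamma}\}+\beta.\tag{8}$$

*Changing the view.* Take $B=C^{\pm2\gamma}$, and write $B=c+B_0$. The centre $c$ depends on the view, while $B_0$ is a fixed cube of side at most 2. For $\theta\sim\mathcal N(0,\nu^{-2}I_k)$ we have $\mathbb E\cos\langle\theta,x\rangle=e^{-\|x\|^2/2\nu^2}$. Therefore
$$F_B(Js)=(2\pi\nu^2)^{-k/2}\int_{B_0}\mathbb E_\theta\cos\big(\langle J^{\mathsf T}\theta,s\rangle-\langle\theta,c+u\rangle\big)\,du.$$
Regularity gives $\|J^{\mathsf T}\theta\|^2\le\frac32L\|\theta\|^2$. So (5) applies for each fixed $u$ and each fixed $\theta$ with $\|\theta\|^2\le2h/(9L)$. Using $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$, the other values of $\theta$ have probability at most $2^{k/2}e^{-h/(72L^{11})}$. As $h\ge L^{24}$,
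$$\big|\mathbb E_V[gF_B(Js)]-\mathbb E_U[gF_B(Js)]\big|\le(2L^5)^L\Big(5\cdot2^{-h}+2^{1+L/2}e^{-h/(72L^{11})}\Big)\le e^{-L^3}.\tag{9}$$

*Changing the key distribution.* Fix $U$. Then $Js$ is a sum of $N$ independent centred vectors, each of norm at most $L^{3/2}/\sqrt N\le L^{-11}$. It has the same covariance as $JG$. By Lemma 1, the two can be coupled within distance $\gamma$, except with probability $c_1L^2e^{-c_2L^5}$.

*Conclusion.* Write $\lesssim$ for an inequality up to an additive $O(Le^{-2L^2})$. Applying (8), (9), (8) and the coupling in turn,
$$\begin{aligned}
\mathbb E_V[g\mathbf 1\{Js\in C^{+\gamma}\}]&\lesssim\mathbb E_V[gF_{C^{+2\gamma}}(Js)]\lesssim\mathbb E_U[gF_{C^{+2\gamma}}(Js)]\\
&\lesssim\mathbb E_U[g\mathbf 1\{Js\in C^{+3\gamma}\}]\lesssim\mathbb E_U[g\mathbf 1\{JG\in C^{+4\gamma}\}].
\end{aligned}$$
Lemma 2, with $\kappa=4\gamma$ and $r=2L^2$, bounds the last term by $e^\eta\Phi$, where $\eta\le16/L^2+16/L\le17/L$. The lower bound follows from the same steps with the inequalities reversed and the cubes $C^{-\gamma},\dots,C^{-4\gamma}$. ∎

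*Proof of Theorem 2.* Fix an efficient test $A$ with values in $[0,1]$.

*Indexing the runs.* Describe a run by its integer *offsets* $\iota_j=(z_j-\lfloor f_j(\mathcal D)\rceil_w)/w$. Given a view and $\iota\in\mathbb Z^k$, we can efficiently recover the queries, the published values $z$ and the rows $a_j$, one round at a time.

Call $\iota$ *complete* for the view if the resulting run publishes exactly $k$ values. In that case, let $g_\iota$ be the value of $A$ on this run, let $J_\iota$ have rows $a_1,\dots,a_k$, and let
$$C_\iota=\prod_{j\le k}\big[z_j-f_j(\mathcal D)-w/2,\ z_j-f_j(\mathcal D)+w/2\big).$$
Otherwise put $g_\iota=0$. The ideal run has offsets $\iota$ exactly when $\iota$ is complete and $J_\iota G\in C_\iota$.

Call $\iota$ *small* if $w\|\iota\|_\infty\le L^2$. There are at most $(L+1)(2L^3+1)^L=e^{O(L\log L)}$ small vectors. Lemma 7 applies to each nonempty one, and Lemma 6 gives the same bounds for the empty one.

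*Large offsets are rare.* Fix a small prefix of length $j-1$. It makes $a_j$ an efficient function of the view, which we set to zero if the server has stopped. Regularity gives $\|a_j\|^2\le3L/2$. By Markov's inequality and Corollary 1 with $k=L^2$,
$$\Pr\big[|\langle a_j,s\rangle|>L^2/2\big]\le(12/L)^{L^2}\le e^{-L^2}.$$
When this event fails and (7) holds, $w|\iota_j|\le L^2/2+\gamma+w\le L^2$. A union bound over prefixes shows that the real offsets are small except with negligible probability. Gaussian tails give the same conclusion for the ideal run.

*Upper bound.* If (7) holds and the real offsets are $\iota$, then $J_\iota s\in C_\iota^{+\gamma}$. Hence
$$\mathbb EA(\text{real})\le\sum_{\iota\text{ small}}\mathbb E_V[g_\iota\mathbf 1\{J_\iota s\in C_\iota^{+\gamma}\}]+\mathsf{negl}\le e^{17/L}\,\mathbb EA(\text{ideal})+\mathsf{negl}.$$
The last step uses Lemma 7 and the fact that $e^{O(L\log L)-L^2}$ is negligible.

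*Lower bound.* Let $E_\iota$ be the event that $\iota$ is complete and $J_\iota s\in C_\iota^{-\gamma}$. On $E_\iota$, the run with $y_j$ replaced by $f_j(\mathcal D)+\langle a_j,s\rangle$ has offsets $\iota$. These events are therefore disjoint. If $E_\iota$ and (7) both hold, induction on $j$ shows that the real run also has offsets $\iota$. Hence
$$\mathbb EA(\text{real})\ge\sum_{\iota\text{ small}}\mathbb E_V[g_\iota\mathbf 1\{J_\iota s\in C_\iota^{-\gamma}\}]-\mathsf{negl}\ge e^{-17/L}\,\mathbb EA(\text{ideal})-\mathsf{negl}.$$

*Independent noise.* Suppose $\Sigma=\frac23J_\iota J_\iota^{\mathsf T}$ satisfies $\|\Sigma-I\|\le L^{-7}$. On $[-2L^2,2L^2]^k$, the log densities of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ differ by at most
$$\tfrac12|\ln\det\Sigma|+\tfrac12\|\Sigma^{-1}-I\|\cdot4L^5=O(L^{-2}).$$
So, for each fixed $U$, the two ideal runs give every small $\iota$ the same probability up to a factor $e^{O(L^{-2})}$. Large offsets have negligible probability in both. ∎

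### 3.3 Arbitrary Circuits

Suppose that in round $j$ the server chooses a query $f_j$, computes a ciphertext at scale $\Delta$ by any efficient method, and finishes with a checked rescale by $p$. The method may use packing, rotations or bootstrapping, provided Assumption 1 covers the keys involved. Define
$$\rho=\frac p\Delta\sqrt{\frac N{18}}.$$
Call the server *accurate* if, on every database and except with negligible probability, the ciphertext entering each accepted final rescale decodes to within $\rho/(2L^4)$ of $f_j(\mathcal D)$.

In the *curator experiment*, the same server receives only the ideal view $U$. A trusted curator answers each query with $\lfloor f_j(\mathcal D)+\mathcal N(0,\rho^2)\rceil_w$, using fresh noise every time.

**Theorem 3 (Differential Privacy for Free).** *Let $m\le L$ and $\rho/L\le w\le\rho$. For every accurate server,*
$$\text{real transcript}\ \approx_{O(1/L)}\ \text{transcript of the curator experiment}.$$
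*If the curator experiment is $(\varepsilon,\delta)$-DP, then the real transcript is $\big(\varepsilon+O(1/L),\,e^{O(1/L)}\delta\big)$-CDP.*

*Proof.* Take $a_j=(p/\Delta)t_j$, and let $T$ have rows $t_1,\dots,t_k$. Then $\frac23JJ^{\mathsf T}=\rho^2\cdot\frac{12}NTT^{\mathsf T}$. By (3) and (2),
$$\big\|\tfrac{12}NTT^{\mathsf T}-I\big\|\le LN^{-1/3}\le L^{-7}.$$
The entries of $J$ are at most $p/(2\Delta)\le3\rho/\sqrt N$, so the model is $\rho$-regular. By (1) and accuracy, the residual in (7) is at most $\rho/(2L^4)+p/(2\Delta)\le\rho/L^4$. Apply the second part of Theorem 2, and then Lemma 5. ∎

In particular, a fixed function with at most $L$ outputs can be released with the variance required by the Gaussian Mechanism, up to a factor $1+o(1)$ when $w=\rho/L$. Any composition bound for adaptive Gaussian queries transfers in the same way.

*Remark 2.* Accuracy requires only worst case noise bounds, such as those in [6]. Increasing $\Delta$ and $p$ together reduces the evaluation error and leaves $\rho$ unchanged. We ask for $4\log L+1$ more bits of accuracy than an error of $\rho$ would require.

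### 3.4 The Capacity of a Key

All releases draw their noise from the same $s$, so $m$ counts the values published over the lifetime of a key. A wider key distribution allows many more values, under a weaker assumption.

Let $s=s_0+\lfloor G\rceil$, where $s_0$ is ternary and $G\sim\mathcal N(0,N^{10}I_N)$. The rest of the scheme is unchanged. The server evaluates a fixed function $f$ with $m$ outputs and rescales each by $p\ge\sqrt N$. Put $\xi=(m/N)^{1/4}$. The outputs are released only if the matrix $T$ of their rounding vectors satisfies $\|\frac{12}NTT^{\mathsf T}-I\|\le\xi$.

**Theorem 4.** *Assume only that the advantage in Assumption 1 is negligible. Let $m=o(N)$, $\rho=N^5(p/\Delta)\sqrt{N/12}$ and $w=\rho/N^2$. Suppose that, except with negligible probability, each output has error at most $\rho/(2N^4)$ before the final rescale.*

*If the Gaussian Mechanism for $f$ with variance $(1-\xi)\rho^2$ is $(\varepsilon,\delta)$-DP, then the transcript is $\big(\varepsilon+O(1/N),\,e^{O(1/N)}\delta\big)$-CDP. Adding a fresh encryption of zero to each output before rescaling makes the check pass except with negligible probability.*

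The proof is in Appendix B. The range of $m$ is nearly optimal for this mechanism, because the server can project away noise of low rank.

**Proposition 1.** *Let $\mathcal D,\mathcal D'$ be adjacent, with $f(\mathcal D)-f(\mathcal D')=\alpha e_1\in\mathbb R^m$. Suppose that on either database the published vector is the true value plus $b(V)+J(V)s+r$. Here $b$ and $J$ are efficient and the same for both databases, and $\|r\|\le\alpha/3$ except with negligible probability.*

*If $J$ always has rank at most $m/4$, and the rows of $J(U)$ are exchangeable, then the transcript is not $(\varepsilon,\delta)$-CDP for any constants $\varepsilon$ and $\delta<1/2$.*

*Proof.* Let $\Pi$ project onto the orthogonal complement of the column space of $J$. Exchangeability gives $\mathbb E_U\|(I-\Pi)e_1\|^2\le1/4$. Thus $\|\Pi e_1\|^2\ge1/2$ with probability at least $1/2$ in the ideal view, and at least $1/2-\mathsf{negl}$ in the real view.

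Accept when this event holds and $\|\Pi(z-b-f(\mathcal D))\|\le\alpha/3$. On $\mathcal D$, we accept with probability at least $1/2-\mathsf{negl}$. On $\mathcal D'$, the event and the bound on $r$ force this norm to be at least $\alpha/\sqrt2-\alpha/3>\alpha/3$. So we accept with negligible probability. ∎

For example, compute $m=4N$ column means by adding ciphertexts, and release them with the parameters of Theorem 4, omitting the check. The ideal rounding vectors are independent and identically distributed, and $\|r\|\le2\rho N^{-3/2}$. Suppose one entry can move its column mean by $\rho/N$. The Gaussian Mechanism then has vanishing privacy loss, but Proposition 1 applies.

*Remark 3.* The choice of decoding matters. In [20], each output is read from the real part of the same slot, corresponding to a root of unity $\zeta$. The secret part of the rescaling noise is then $\mathrm{Re}(\tau_1(\zeta)s(\zeta))$, so $J$ has rank at most 2. Proposition 1 applies to as few as eight column means, once the other errors and the grid are small. This is why we read the constant coefficient.

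## 4 Case Study

In Theorem 3, the last rescale dominates all earlier errors. We now consider the regime of [20], where one scale $\Delta$ is used throughout and message dependent noise accumulates over the computation.

Let the database have entries $x_{ij}\in[-1,1]$, each encrypted separately, with a fixed number $d$ of columns. Labels count as a column. Put $M_{jk}=\frac1n\sum_ix_{ij}x_{ik}$. Let $f(\mathcal D)=F(M)$, where $F$ is any fixed arithmetic circuit with rational constants. Its degree is unrestricted. Since $F$ is Lipschitz on the cube, $\delta_f=O(1/n)$.

We evaluate $f$ in the standard way. For each $M_{jk}$, add the $n$ ciphertext products, key switch and rescale, then multiply by the integer $\Delta/n$ and rescale again. Evaluate $F$ gate by gate, rescaling after each multiplication by a ciphertext or an encoded constant. Every rescale is by $\Delta$ and is checked. If any of them stops, nothing is released.

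Let $\widetilde F(M,u)$ be the polynomial map obtained from the exact computation by adding a variable $u_\ell$ at the $\ell$-th rescale. The matrix
$$W(\mathcal D)=\partial_u\widetilde F(M,0)$$
describes how the rescaling errors reach the outputs. It is the source of message dependence.

**Theorem 5.** *Suppose that $W(\mathcal D)W(\mathcal D)^{\mathsf T}\succeq cI$ for all databases, where $c>0$ is a constant. Let $N^3\le n\le\mathrm{poly}(N)$ and $n\mid\Delta$. Put $\rho=\sqrt{cN/18}/\Delta$, and let $\rho/L\le w\le\rho$.*

*If the Gaussian Mechanism for $f$ with variance $(1-1/L)\rho^2$ is $(\varepsilon,\delta)$-DP, then with ternary keys the transcript is $\big(\varepsilon+O(1/L),\,e^{O(1/L)}\delta\big)$-CDP.*

*Proof.* Fix adjacent $\mathcal D,\mathcal D'$. Let $T$ contain the rounding vectors of all the rescales, of which there are a constant number. Use the rows of $J=W(\mathcal D)T/\Delta$ as the noise model for *both* databases. Appendix C shows that this model explains both.

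The entries of $W$ are bounded, and (3) gives
$$\tfrac23JJ^{\mathsf T}=\frac N{18\Delta^2}\,W\big(I+O(N^{-1/3})\big)W^{\mathsf T}.$$
This lies between $(1-1/L)\rho^2I$ and $O(\rho^2)I$. The entries of $J$ are $O(\rho/\sqrt N)$. Hence the model is $\rho$-regular, and Theorem 2 applies.

Given $U$, either both ideal runs stop, or they round $f(\mathcal D)$ and $f(\mathcal D')$ after adding Gaussian noise of the same covariance. That covariance is at least $(1-1/L)\rho^2I$. The ideal transcripts are therefore obtained from the stated Gaussian Mechanism by a common post-processing. Lemma 5 completes the proof. ∎

**Ridge Regression.** With learning rate $\alpha$ and regularisation coefficient $\varrho$, the update in [20] is
$$\beta_j\leftarrow(1-\varrho\alpha-\alpha M_{jj})\beta_j+\alpha Y_j-\alpha\sum_{k\ne j}M_{jk}\beta_k,$$
where $Y_j$ is the average product of feature $j$ and the label. Run any fixed number of iterations, at least two. In the last iteration, the rescale following the first product enters output $j$ with coefficient 1, and enters no other output. So $W$ contains an identity submatrix, and Theorem 5 holds with $c=1$.

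For fixed $\varepsilon$ and $\delta$, a suitable $\Delta=\Theta(n\sqrt N)$ thus gives privacy with error $O(1/n)$. Message dependence contributes only $o(1)$ to the budget.

## 5 Conclusion

Under circular Ring-LWE, the rescaling noise of CKKS provides Differential Privacy at asymptotically the same accuracy as the Gaussian Mechanism. This holds for arbitrary circuits, with ternary keys, and against the server. The randomness comes from the secret key, whose independence from the rounding vectors follows, to the extent needed, from the hardness assumption. Because the key is reused, it can protect only a limited number of published values.

## 6 Further Work

**Concrete Parameters.** The moment expansion loses a polynomial factor in $N$ for each degree, and the exponent in (2) is large. A tighter reduction is needed for useful bounds at $N=2^{16}$. The condition $n\ge N^3$ in Theorem 5 also excludes the experiments of [20].

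**More Outputs from Ternary Keys.** We do not know whether ternary keys support the $o(N)$ outputs available to wide keys.

**Unrounded Outputs.** Our proof uses the output grid to absorb small residual errors. It is open whether a few coefficients can be published at full precision.

**Other Schemes.** Theorem 1 uses only the pseudorandomness of two views and the moments of the key. It may also help to justify average case estimates for modulus switching in exact HE schemes.

## A CKKS Details

### A.1 The Scheme

Let $Q$ be the top modulus and $P\ge Q$ the auxiliary modulus, both of polynomial bit length. All working moduli $q$ divide $Q$. Errors have independent centred discrete Gaussian coefficients of constant width.

The keys have uniform second components and satisfy
$$\mathsf{pk}_0+\mathsf{pk}_1s=e\pmod Q,\qquad \mathsf{evk}_0+\mathsf{evk}_1s=Ps^2+e'\pmod{PQ}.$$
A rotation key has $\psi(s)$ in place of $s^2$, for a ring automorphism $\psi$.

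To encrypt $\mu$, draw a ternary $v$ and errors $e_1,e_2$, and output $(\mu+\mathsf{pk}_0v+e_1,\ \mathsf{pk}_1v+e_2)$. The phase is $\mu+ve+e_1+e_2s$.

Addition is componentwise. The product of two ciphertexts is a triple $(d_0,d_1,d_2)$ such that $d_0+d_1s+d_2s^2$ is the product of their phases. Key switching returns $(d_0,d_1)+\lfloor d_2\,\mathsf{evk}/P\rceil$. This adds $d_2e'/P+\tau_0'+\tau_1's$ to the phase, where the coefficients of $\tau_0'$ and $\tau_1'$ are at most $1/2$ in absolute value.

### A.2 Proof of Lemma 4

The second component of the fresh encryption of zero is $\mathsf{pk}_1v+e_2$. Together with $\mathsf{pk}_1$, it is a Ring-LWE sample with secret $v$. Given this pair, a reduction can choose $s$ itself, simulate everything up to the check, and perform the check. We may therefore replace this component by a uniform element, at negligible cost.

The new rounding vector is then independent of the earlier ones. Its coordinates are independent, and each is uniform on $p$ points of spacing $1/p$ in $[-\frac12,\frac12]$. They have mean $O(1/p)$ and second moment $1/12+O(1/p)$. Since $p\ge\sqrt N$, Hoeffding's inequality shows that each condition in (3) fails with probability $e^{-\Omega(N^{1/3})}$. There are polynomially many conditions. ∎

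## B Proof of Theorem 4

**The view hides $G$.** Given keys for $s_0$, draw $G$ and put $u=\lfloor G\rceil$. Apply the standard key shift
$$\mathsf{pk}\mapsto(\mathsf{pk}_0-\mathsf{pk}_1u,\ \mathsf{pk}_1),\qquad\mathsf{evk}\mapsto(\mathsf{evk}_0-\mathsf{evk}_1u-Pu^2,\ \mathsf{evk}_1+2Pu).$$
A rotation key $(k_0,k_1)$ maps to $(k_0-k_1u+P\psi(u),\,k_1)$. Expanding shows that the results are correctly distributed keys for $s_0+u$. Uniform inputs map to uniform outputs, independent of $G$. Replacing the ciphertexts as in Lemma 3, we find that $(V,G)$ and $(U,G)$ are computationally indistinguishable.

**The output.** Normalise $\rho=1$, so that $w=N^{-2}$, and put $\gamma=N^{-4}$. Failure of the check is an efficient event of the view, so its contribution to any test is the same for $V$ and $U$ up to a negligible term. We restrict all expectations below to the event that the check passes.

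Let $x=f(\mathcal D)+(p/\Delta)TG$. As $\|s-G\|_\infty\le3/2$, equation (1) gives
$$\|y-x\|_\infty\le\gamma/2+Np/\Delta\le\gamma,$$
except with negligible probability. Given $U$, the vector $x$ is Gaussian with covariance $\frac{12}NTT^{\mathsf T}$, which lies between $(1-\xi)I$ and $(1+\xi)I$. Take $(U,\lfloor x\rceil_w)$ as the ideal transcript.

Fix an efficient test $A$, and let $C_z$ be the cube of points that round to $z$. Define two tests of the view and $G$:

- $A^-$ is the value of $A$ at $z$ if $x\in C_z^{-\gamma}$ for some $z$, and is 0 otherwise.
- $A^+$ is 1 if more than $\log N$ coordinates of $x$ lie within $\gamma$ of a cell boundary. Otherwise it is the maximum of $A$ over the at most $N$ points $z$ with $x\in C_z^{+\gamma}$.

Both are efficient, and they bound $A(V,\lfloor y\rceil_w)$ from below and above whenever $\|y-x\|_\infty\le\gamma$. We may replace $V$ by $U$ in both, at negligible cost.

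Given $U$, write $x$ as the sum of a $\mathcal N(0,I/2)$ vector and an independent vector, and condition on the latter. Each coordinate is then near a boundary independently, with probability $O(\gamma/w)=O(N^{-2})$. So the exceptional case of $A^+$ has probability at most $(O(1/N))^{\log N}$, which is negligible. The event $\|x-f(\mathcal D)\|_\infty>N/2$ also has negligible probability.

For the remaining cubes, bound the maximum in $A^+$ by the sum. Lemma 2, with $\kappa=\gamma$ and $r=N$, applies to both tests and gives
$$\eta=4m\gamma/w+2mN\gamma=O(1/N).$$
The real and ideal transcripts are thus related by $\approx_{O(1/N)}$. The ideal transcript is a post-processing of the Gaussian Mechanism with variance $(1-\xi)\rho^2$, so Lemma 5 gives the privacy claim.

**The check.** As in Appendix A.2, after adding encryptions of zero we may treat the entries of $T$ as independent, each uniform on $p$ equally spaced points. Couple them within $1/p$ to the entries of a matrix $T'$ that is uniform on $[-\frac12,\frac12]^{m\times N}$. Then $\|T-T'\|/\sqrt N\le\sqrt m/p\le\xi^2$.

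The $N$ columns of $\sqrt{12}\,T'$ are independent, centred and isotropic, with bounded subgaussian norm. For such columns, [24, Theorem 4.6.1] gives
$$\big\|\tfrac{12}NT'T'^{\mathsf T}-I\big\|=O(\max(\vartheta,\vartheta^2)),\qquad\vartheta=(\sqrt m+r)/\sqrt N,$$
except with probability $2e^{-r^2}$. Take $r=N^{1/8}$. Both errors are $o(\xi)$, so the check passes. ∎

## C Case Study Details

We show that $J=W(\mathcal D)T/\Delta$ explains both $\mathcal D$ and $\mathcal D'$ in Theorem 5. Implied constants depend only on $F$, $d$ and $c$. Recall that $\Delta\ge n\ge N^3$.

**Norms.** For $u\in\mathbb R[X]/(X^N+1)$, let $|u|=\max_{\zeta^N=-1}|u(\zeta)|$. This norm is submultiplicative. It is at least the absolute value of the constant coefficient $[u]_0$, and at most the sum of the absolute values of all coefficients.

By subgaussian tail bounds, every ternary or error polynomial sampled has norm at most $N^{0.6}$, except with probability $\mathrm{poly}(N)e^{-\Omega(N^{0.2})}$. Condition on this event. The polynomials remain independent and symmetric.

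Call the phase of a ciphertext divided by its scale its *value*.

**Inputs.** A fresh ciphertext has value $x_{ij}+E_{ij}$, with $|E_{ij}|=O(N^{1.2}/\Delta)$. The average of the products of these values is $M_{jk}+H_{jk}$, where
$$H_{jk}=\frac1n\sum_i(x_{ij}E_{ik}+x_{ik}E_{ij})+O(N^{2.4}/\Delta^2).$$
Thus $|H_{jk}|=O(N^{1.2}/\Delta)$.

Given the keys, the summands are independent. They are centred apart from encoding errors of size $O(1/\Delta)$. By Hoeffding's inequality, $[H_{jk}]_0=O(1/\Delta)$ except with probability $e^{-\Omega(n/N^{2.4})}$, which is negligible.

The constant $1/n$ is encoded exactly. We treat the other constants as extra inputs with error $O(1/\Delta)$, so that they satisfy the same two bounds.

**Rescales.** Before a rescale, the scale is $\Delta^2$. Key switching and a possible encryption of zero therefore change the value by $O(N^{1.6}/\Delta^2)=O(1/\Delta)$. Including these terms, the $\ell$-th rescale adds
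$$u_\ell=(\tau_{\ell,0}+\tau_{\ell,1}s)/\Delta+O(1/\Delta).$$
Hence $|u_\ell|=O(N^{1.6}/\Delta)$ and $[u_\ell]_0=\langle t_\ell,s\rangle/\Delta+O(1/\Delta)$.

**Outputs.** The output values are exactly $\widetilde F(M+H,u)$, evaluated in the ring. This polynomial has bounded degree and bounded coefficients. Expand it about $(M,0)$. Its first derivatives there are real scalars, and the higher order terms have norm $O(N^{3.2}/\Delta^2)$. Taking constant coefficients,
$$y=f(\mathcal D)+W(\mathcal D)Ts/\Delta+O(N^{0.2}/\Delta).$$

The same holds on $\mathcal D'$, with $W(\mathcal D')$. The averages of the two databases differ by $O(1/n)$, so $W(\mathcal D')-W(\mathcal D)=O(1/n)$. Since $\|Ts\|_\infty\le N/2$, using $W(\mathcal D)$ in place of $W(\mathcal D')$ costs a further $O(N/(n\Delta))=O(1/\Delta)$.

For both databases, the residual is therefore $O(N^{0.2}/\Delta)=O(\rho N^{-0.3})$. By (2), $L^4\le N^{0.16}$, so (7) holds. ∎
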